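# A SHORT PROOF OF JOINT LEADER LEARNING AND FOLLOWER PROTECTION UNDER A PRESERVATION CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a leader–follower game with policy recommendation, a preservation constraint requires the leader to recommend the follower's own quantal response, which she must learn from observed actions. For linear games with horizon $H$, dimension $d$, and $T$ episodes, Anonymous (2026) proved that the algorithm PROM has absolute leader regret $\widetilde O(H^2d^{3/2}\sqrt T)$, preservation violation and reward gap $\widetilde O(Hd\sqrt T)$, and criterion gap $O(Hd^2\log^2(eTH/\delta))$, with probability at least $1-\delta$. We give a short, self-contained proof for the same algorithm, confidence radii, and assumptions. One Gaussian integral controls both the likelihood estimator and the Bellman regression. One determinant supermartingale sums all confidence widths. One telescoping identity yields optimism and both sides of the regret. The argument recovers the explicit constants of the original theorem and removes its extra charge for absolute regret over signed regret.

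## 1 INTRODUCTION

In a leader–follower game, the leader fixes a policy and the follower reacts to it. When the leader can also recommend a policy, she may pull the follower's executed response (ER) away from the quantal response (QR) that the follower would otherwise play. Anonymous (2026) limit this influence by requiring the recommendation to equal an estimate of the QR. Their main theorem (Theorem 6.1, with explicit constants in Theorem E.1) shows that their algorithm, PROM, learns the quantal Stackelberg value while its average effect on the follower vanishes.

The original proof passes through more than twenty numbered statements. It develops separate concentration arguments for the two estimators, for widths and squared widths, and separate decompositions for the two signs of the regret. This raises a question: *How much of this machinery does the theorem need, if the algorithm and its radii are left unchanged?* We prove the full theorem from six short statements and a few textbook inequalities.

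**Challenges and contributions.** There are three simplifications.

1. **One concentration argument for both estimators.** The follower's log-likelihood and the exponent that governs ridge regression both have bounded Hessians. A single Gaussian integral therefore controls both. Hellinger distances, their curvature bound, the likelihood net, and the imported self-normalized inequality all drop out.
2. **One supermartingale for all widths.** The guarantees involve expected widths, whereas the usual potential argument bounds realized widths. Dividing by the determinant of the design matrix gives a supermartingale that bounds expected squared widths directly. No conversion step is needed.
3. **One identity for absolute regret.** We integrate three pointwise inequalities with the same telescoping sum. This replaces the Bellman characterization of the benchmark, the induction for optimism, and two performance-difference lemmas. It also gives absolute regret the bound previously proved for signed regret.

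We retain one covering argument, for the data-dependent continuation values.

### 1.1 Related work

**Learning against a quantal follower.** The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know. The model, algorithm, radii, and rates are theirs. We also reuse several of their ideas, with complete proofs: the ER interpolates between the fitted and true QR, bounded density ratios make covariances comparable, and the generated values depend on four parameter blocks. In particular, Lemma A.1 condenses their Lemmas L.1, L.5, and L.6. PROM builds on Chen et al. (2023), and the covering of optimistic values goes back to Jin et al. (2020). Zhang (2026) obtains the minimax leading regret rate for quantal Stackelberg learning on finite state spaces, with a different algorithm and no recommendation channel.

**Mixtures and potentials.** Lemma A.2 is an instance of the method of mixtures (Robbins, 1970). Its quadratic case is the inequality of Abbasi-Yadkori et al. (2011), and Kakade & Ng (2004) analyze Gaussian mixtures of smooth likelihoods. Lee et al. (2024), Kirschner et al. (2025), and Clerico et al. (2025) derive confidence sequences from likelihood mixtures. Our point is that this one tool certifies both radii prescribed for PROM. Lemma A.3 fuses the elliptical potential argument with the exponential supermartingale in Lemma P.5 of Anonymous (2026).

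**Value decompositions.** The telescoping identity is standard (Jiang et al., 2017). Cai et al. (2020) likewise obtain optimism from the sign of a Bellman residual.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|v\|_G^2:=v^\top Gv$, and $\mathrm{TV}(p,p'):=\|p-p'\|_1/2$. We use the following textbook facts (Lattimore & Szepesvári, 2020; Vershynin, 2018).

- *Ville's inequality.* A nonnegative supermartingale started at one stays below $1/\alpha$ at all times with probability at least $1-\alpha$.
- *Hoeffding's lemma.* A centered variable $\zeta$ with values in an interval of length $m$ satisfies $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2m^2/8}$ for all real $\lambda$.
- *Total variation.* We have $\mathrm{TV}^2\le\mathrm{KL}/2$ (Pinsker), and $|\mathbb E_pf-\mathbb E_{p'}f|\le M\,\mathrm{TV}(p,p')$ when $0\le f\le M$.
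- *Nets.* A subset of a ball of radius $r$ in $\mathbb R^n$ contains a $q$-net of itself with at most $(1+2r/q)^n$ points.

### 2.1 Leader–follower games

The state space $\mathcal S$ is finite or countable, and the action sets $\mathcal A,\mathcal B$ are finite. An episode has $H$ steps and starts from a fixed initial law. Set $M_h:=H-h+1$.

**Definition 2.1 (Linear game).** For known features $\phi_h(s,a,b)\in\mathbb R^d$ of norm at most one, the leader's reward, follower's reward, and transition kernel are
$$u_h=\langle\phi_h,\vartheta_h\rangle\in[0,1],\qquad r_h=\langle\phi_h,\theta_h^*\rangle,\qquad P_h(s'\mid\cdot)=\langle\phi_h,\mathbf m_h(s')\rangle,$$
where $\|\vartheta_h\|\le B_\vartheta$ and $\sum_{s'}\|\mathbf m_h(s')\|\le B_P$. The parameter $\theta_h^*$ lies in a known compact convex set $\Theta_h$ of diameter at most $B_\Theta$, and $\langle\phi_h,\theta\rangle\in[0,1]$ for every $\theta\in\Theta_h$.

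Write $P_hf:=\sum_{s'}P_h(s'\mid\cdot)f(s')$. Let $J(\pi,\xi)$ be the leader's expected return when the players use Markov policies $\pi$ and $\xi$, drawing their actions independently at each state.

### 2.2 Quantal response and executed response

Given known $\eta,\tau>0$, set $\varepsilon:=\eta/(1+\eta\tau)$ and $\kappa:=\tau\varepsilon\in(0,1)$, so that $\eta-\varepsilon=\kappa\eta$. Fix $(h,s)$, which we suppress when it is clear. For a leader mixture $p\in\Delta(\mathcal A)$, let $\phi^p(b):=\sum_ap(a)\phi_h(s,a,b)$. The QR, and the ER to a full-support recommendation $y$, are
$$\mu^p_\theta(b)\propto e^{\eta\langle\phi^p(b),\theta\rangle},\qquad \nu^{p,y}_\theta(b)\propto y(b)^\kappa e^{\varepsilon\langle\phi^p(b),\theta\rangle}.$$

For $f:\mathcal B\to\mathbb R$, the *tilt* $y[f]$ is the distribution proportional to $ye^f$. If $y=\mu^p_{\theta'}$, then $y^\kappa\propto y\,e^{-\varepsilon\langle\phi^p,\theta'\rangle}$. Hence, for every $\theta\in\mathbb R^d$,
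$$\nu^{p,y}_\theta=y[\varepsilon g],\qquad \mu^p_\theta=y[\eta g],\qquad\text{where } g:=\langle\phi^p,\theta-\theta'\rangle. \tag{1}$$
Moreover, $|g|\le1$ when $\theta,\theta'\in\Theta_h$.

### 2.3 Online learning protocol and objectives

Let $\mu^\pi$ be the QR policy to a commitment $\pi$ under $\theta^*$. The benchmark is $J^*:=\sup_\pi J(\pi,\mu^\pi)$. Before episode $t$, the leader announces a commitment $\pi^t$ and a recommendation $y^t$. The follower plays the true ER $\nu^t$. The leader observes states, actions, and her own rewards.

Let $\mathbb E^t$ denote expectation given the first $t-1$ episodes. At the visited state $s_h^t$, write $p_h^t$ for the leader's mixture, $y_h^t$ for the recommendation, $\nu_h^t,\mu_h^t$ for the true ER and QR, and $r_h^t(b):=\langle\phi^{p_h^t}(b),\theta_h^*\rangle$. Absolute regret, cumulative preservation violation, reward gap, and criterion gap are
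$$\begin{aligned}
\mathrm{Reg}^{\rm abs}(T)&:=\sum_{t}|J^*-J(\pi^t,\nu^t)|, &\mathrm{CPV}(T)&:=\sum_{t,h}\mathbb E^t\,\mathrm{TV}(\nu_h^t,\mu_h^t),\\
\mathrm{RG}(T)&:=\sum_{t,h}\mathbb E^t\big|\mathbb E_{\mu_h^t}r_h^t-\mathbb E_{\nu_h^t}r_h^t\big|, &\mathrm{CG}(T)&:=\frac1\eta\sum_{t,h}\mathbb E^t\,\mathrm{KL}(\nu_h^t\|\mu_h^t),
\end{aligned}$$
with sums over $t\le T$ and $h\le H$.

## 3 LEARNING UNDER THE ESTIMATED PRESERVATION CONSTRAINT

This section restates PROM. As in the original, all optimizers are exact and are chosen by fixed measurable rules.

### 3.1 Maximum likelihood estimation

In episode $t$, PROM computes
$$\hat\theta_h^t\in\operatorname*{argmin}_{\theta\in\Theta_h}\ell_h^t(\theta),\qquad \ell_h^t(\theta):=-\sum_{i<t}\log\nu_\theta^{p_h^i,y_h^i}(b_h^i\mid s_h^i).$$
Let $\Gamma_\theta(s,p):=\operatorname{Cov}_{b\sim\mu_\theta^p}[\phi^p(b)]$, a matrix of trace at most one. The historical covariance and the response width are
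$$V_h^t:=I+\sum_{i<t}\Gamma_{\hat\theta_h^i}(s_h^i,p_h^i),\qquad \rho_h^t(s,p):=\sqrt{\operatorname{Tr}\big((V_h^t)^{-1}\Gamma_{\hat\theta_h^t}(s,p)\big)}.$$
The original defines $V_h^t$ through the fitted ER. The two definitions agree by (1) with $g=0$, because PROM recommends the fitted QR.

### 3.2 Optimistic least-squares value iteration

Let $\phi_h^i:=\phi_h(s_h^i,a_h^i,b_h^i)$ and $\Lambda_h^t:=I+\sum_{i<t}\phi_h^i(\phi_h^i)^\top$. Write $[x]_0^M$ for truncation to $[0,M]$, and $\mathbb E_{p,\xi}$ for the average over $a\sim p$ and $b\sim\xi$ at a fixed state. Starting from $\hat W_{H+1}^t=0$, PROM computes
$$\begin{aligned}
\hat\omega_h^t&:=(\Lambda_h^t)^{-1}\sum_{i<t}\phi_h^i\big(u_h(s_h^i,a_h^i,b_h^i)+\hat W_{h+1}^t(s_{h+1}^i)\big),\\
\hat U_h^t&:=\big[\langle\phi_h,\hat\omega_h^t\rangle+\beta_h\|\phi_h\|_{(\Lambda_h^t)^{-1}}\big]_0^{M_h},\\
\mathcal Q_h^t(s,p)&:=\mathbb E_{p,y}\hat U_h^t+M_h\min\{1,L_\eta R_\Theta\rho_h^t(s,p)\},\qquad\text{where }y=\mu^p_{\hat\theta_h^t},\\
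\hat W_h^t(s)&:=\min\{M_h,\ \max_p\mathcal Q_h^t(s,p)\}.
\end{aligned}$$
At each state it commits to a maximizing $p$ and recommends $\mu^p_{\hat\theta_h^t}$.

### 3.3 Confidence radii

The constants are those of equations (30), (33), and (34) of Anonymous (2026). Set $L_x:=xe^x/2$ and
$$\beta_\Theta:=4\Big[d\log(1+16B_\Theta\varepsilon T)+\log\frac{16HT}\delta+2\Big],\qquad R_\Theta^2:=B_\Theta^2+\frac{8e^{2\varepsilon}\beta_\Theta}{(1-e^{-\varepsilon})^2}.$$
With $\mathfrak L_{H+1}:=0$, define for $h=H,\dots,1$
$$\begin{aligned}
\beta_h&:=\frac{H-h}2\sqrt{2\big[d\log(1+T/d)+\mathfrak L_{h+1}+\log(16H/\delta)\big]}\\
&\qquad+B_\vartheta+(H-h)B_P+\mathbf 1\{h<H\}\big(T^{-1/2}+B_P\sqrt{T+1}/T\big),\\
K_h&:=1+\sqrt TM_h+B_\Theta+2M_h+\beta_h+M_h\eta+M_hL_\eta R_\Theta\sqrt{1+3\eta},\qquad q_h:=(8TK_h)^{-1},\\
\mathfrak L_h&:=d\log\Big(1+\frac{2\sqrt TM_h}{q_h}\Big)+d\log\Big(1+\frac{2B_\Theta}{q_h^2}\Big)+d(d+1)\log\Big(1+\frac{2\sqrt d}{q_h^2}\Big).
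\end{aligned}$$

## 4 THEORETICAL RESULTS

### 4.1 Learning and preservation guarantees

**Theorem 4.1 (Leader learning and follower protection).** *Let $T\ge1$, $\delta\in(0,1)$, and $D:=2d\log(1+T/d)+2\log(4H/\delta)$. In every linear game, with probability at least $1-\delta$, PROM satisfies all of*
$$\mathrm{Reg}^{\rm abs}(T)\le\sqrt{TD}\,\sum_{h=1}^H\big[2\beta_h+(L_\eta+L_\varepsilon)R_\Theta M_h\big], \tag{2}$$
$$\mathrm{RG}(T)\le\mathrm{CPV}(T)\le\kappa L_\eta R_\Theta H\sqrt{TD},\qquad \mathrm{CG}(T)\le\tfrac12\eta\kappa^2e^{2\eta}R_\Theta^2HD. \tag{3}$$
*In particular, for fixed $B_\vartheta,B_P,B_\Theta,\eta,\tau$,*
$$\mathrm{Reg}^{\rm abs}(T)=\widetilde O(H^2d^{3/2}\sqrt T),\quad \mathrm{RG}(T)\le\mathrm{CPV}(T)=\widetilde O(Hd\sqrt T),\quad \mathrm{CG}(T)=O\big(Hd^2\log^2(eTH/\delta)\big),$$
*where $\widetilde O$ hides logarithms of $T,d,H,1/\delta$.*

The last display is Theorem 6.1 of Anonymous (2026). Inequalities (2) and (3) also imply their explicit Theorem E.1, since $\sqrt{TD}$ and $D$ are at most their width sums $\mathfrak C_{T,d,H}(\delta)$ and $\mathfrak S_{T,d,H}(\delta)$. Their absolute-regret bound has $(1+2\kappa)L_\eta$ where (2) has $L_\eta$.

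### 4.2 Proof roadmap

Appendix A proves three general lemmas. Appendices B and C show that the two bonuses are valid, and Appendix D sums them. Table 1 shows what each step replaces.

Table 1: The two proofs. Labels in the middle column refer to Anonymous (2026).

| Step | Original proof | Present proof |
|---|---|---|
| Likelihood confidence | Hellinger martingale, parameter net, curvature bound (M.2, M.3, L.4) | Gaussian integral |
| Regression confidence | Cited self-normalized inequality (in O.1) | The same integral |
| Response errors | Separate comparison and sensitivity lemmas (L.1, L.5, L.6) | Tilting lemma |
| Value cover | Logit perturbation, nuclear-norm and Hölder estimates (L.3, N.1) | Lipschitz bound from the same lemma |
| Width sums | Realized potentials, Azuma's inequality, a second conversion for squares (P.3–P.5) | One supermartingale |
| Regret | Bellman characterization, induction, two decompositions, absolute-regret bridge (3.8, P.2, P.1, Q.1, E.7) | One telescoping identity |

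## 5 CONCLUSION

The guarantees of PROM follow from a short argument with its original calibration. Because the leader recommends the fitted QR, both true responses are tilts of the recommendation in the same direction. The variance in that direction controls every response error, a Gaussian integral bounds it by the response width, and a determinant sums the widths.

## A Exponential-Family and Supermartingale Lemmas

**Lemma A.1 (Tilting).** *Let $y$ be a full-support distribution on $\mathcal B$, and let $|f|,|f'|\le c$. Passing from $y$ to $y[f]$ multiplies every probability and every variance by a factor in $[e^{-2c},e^{2c}]$. Moreover,*
$$\mathrm{KL}(y[f]\,\|\,y[f'])\le\tfrac12e^{2c}\operatorname{Var}_y(f'-f).$$

*Proof of Lemma A.1.* Both $e^f$ and $\mathbb E_ye^f$ lie in $[e^{-c},e^c]$, which proves the claim for probabilities. The claim for variances follows from $\operatorname{Var}X=\min_{x\in\mathbb R}\mathbb E(X-x)^2$.

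Let $f_z:=f+z(f'-f)$ and $\psi(z):=\log\mathbb E_ye^{f_z}$. The divergence equals $\psi(1)-\psi(0)-\psi'(0)$. By Taylor's theorem, this is $\frac12\psi''(z)=\frac12\operatorname{Var}_{y[f_z]}(f'-f)$ for some $z\in[0,1]$. Since $|f_z|\le c$, the variance comparison finishes the proof. □

**Lemma A.2 (Gaussian integral).** *Let $F_t:\mathbb R^d\to\mathbb R$ be $C^2$ functions determined by the first $t-1$ episodes. Suppose that $F_1=0$ and $\mathbb E^te^{F_{t+1}(v)-F_t(v)}\le1$ for every $t$ and $v$. With probability at least $1-\alpha$,*
$$F_t(v)-\tfrac12\|v\|^2\le\tfrac12\log\det G+\log(1/\alpha)$$
*for all $t$, all $v$, and all $G\succ0$ such that $I-\nabla^2F_t\preceq G$ throughout $\mathbb R^d$.*

*Proof of Lemma A.2.* Put $\Phi_t(v):=F_t(v)-\frac12\|v\|^2$. By Tonelli's theorem, $Z_t:=(2\pi)^{-d/2}\int e^{\Phi_t}$ is a supermartingale with $Z_1=1$. Taylor's theorem gives
$$\Phi_t(v+w)\ge\Phi_t(v)+\langle\nabla\Phi_t(v),w\rangle-\tfrac12\|w\|_G^2 .$$
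Exponentiating and integrating over $w$ yields
$$Z_t\ge(\det G)^{-1/2}\exp\big(\Phi_t(v)+\tfrac12\|\nabla\Phi_t(v)\|_{G^{-1}}^2\big)\ge(\det G)^{-1/2}e^{\Phi_t(v)}.$$
Apply Ville's inequality to $Z_t$. □

**Lemma A.3 (Expected widths).** *Let $\Sigma_t\succeq0$ be $d\times d$ matrices of trace at most one, with $\Sigma_t$ determined by the first $t$ episodes. Put $G_t:=I+\sum_{i<t}\Sigma_i$ and $w_t:=\sqrt{\operatorname{Tr}(G_t^{-1}\Sigma_t)}$. Then $\log\det G_t\le d\log(1+T/d)$ for $t\le T+1$. With probability at least $1-\delta/(4H)$,*
$$\sum_{t\le T}\mathbb E^tw_t^2\le D\qquad\text{and}\qquad\sum_{t\le T}\mathbb E^tw_t\le\sqrt{TD}.$$

*Proof of Lemma A.3.* The determinant bound is the AM–GM inequality with $\operatorname{Tr}G_t\le d+T$. Since $\det(I+X)\ge1+\operatorname{Tr}X$ for $X\succeq0$, and $w_t\le1$,
$$\mathbb E^t\frac{\det G_t}{\det G_{t+1}}\le\mathbb E^t\frac1{1+w_t^2}\le1-\tfrac12\mathbb E^tw_t^2\le\exp\big(-\tfrac12\mathbb E^tw_t^2\big).$$
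Thus $\exp(\frac12\sum_{i<t}\mathbb E^iw_i^2)/\det G_t$ is a supermartingale started at one. Ville's inequality and the determinant bound give the first sum. Cauchy–Schwarz gives the second. □

## B MLE Concentration and Response Bounds

**Proposition B.1 (Response bounds).** *With probability at least $1-\delta/4$, the following holds for all $t\le T$, $h$, $s$, and $p$. Let $y:=\mu^p_{\hat\theta_h^t}$, $\nu:=\nu^{p,y}_{\theta_h^*}$, $\mu:=\mu^p_{\theta_h^*}$, and $\sigma:=R_\Theta\rho_h^t(s,p)$. Then*
$$\mathrm{TV}(y,\mu)\le L_\eta\sigma,\qquad \mathrm{TV}(y,\nu)\le L_\varepsilon\sigma,\qquad \mathrm{TV}(\nu,\mu)\le\sqrt{\mathrm{KL}(\nu\|\mu)/2}\le\kappa L_\eta\sigma. \tag{4}$$

*Proof of Proposition B.1.* Fix $h$, drop it from the notation, and put $\Delta:=\theta^*-\hat\theta^t$. The Hessian $\nabla^2\ell^t(\theta)$ is $\varepsilon^2$ times the sum over $i<t$ of the covariances of $\phi^{p^i}$ under $\nu_\theta^{p^i,y^i}$. Each covariance is at most $I$. For $\theta\in\Theta$, (1) shows that $\nu_\theta^{p^i,y^i}$ is a tilt of $y^i$ by a function bounded by $\varepsilon$. Lemma A.1 therefore gives
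$$\nabla^2\ell^t\preceq\varepsilon^2TI\ \text{ on }\mathbb R^d,\qquad \nabla^2\ell^t\succeq\varepsilon^2e^{-2\varepsilon}(V^t-I)\ \text{ on }\Theta. \tag{5}$$

Take $F_t(v):=\ell^t(\theta^*)-\ell^t(\theta^*+B_\Theta v)$. Then $e^{F_{t+1}(v)-F_t(v)}$ is a likelihood ratio for the follower's action, so it has mean one given the past episodes and the current state. Apply Lemma A.2 with $\alpha=\delta/(4H)$ and $G=(1+\varepsilon^2B_\Theta^2T)I$. Since $\hat\theta^t=\theta^*+B_\Theta v$ for some $\|v\|\le1$, we get for all $t\le T$
$$\ell^t(\theta^*)-\ell^t(\hat\theta^t)\le\tfrac12+\tfrac d2\log(1+\varepsilon^2B_\Theta^2T)+\log(4H/\delta)\le\beta_\Theta/4 .$$
Optimality over the convex set $\Theta$ gives $\langle\nabla\ell^t(\hat\theta^t),\Delta\rangle\ge0$. By (5) and Taylor's theorem, the left side above is therefore at least $\frac12\varepsilon^2e^{-2\varepsilon}\|\Delta\|_{V^t-I}^2$. Using $\|\Delta\|\le B_\Theta$ and $1-e^{-\varepsilon}\le\varepsilon$,
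$$\|\Delta\|_{V^t}^2\le B_\Theta^2+\frac{e^{2\varepsilon}\beta_\Theta}{2\varepsilon^2}\le R_\Theta^2 .$$

Now fix $(s,p)$ and let $g:=\langle\phi^p,\Delta\rangle$. Cauchy–Schwarz gives
$$\operatorname{Var}_yg\le\|\Delta\|_{V^t}^2\,\mathbb E_y\|\phi^p-\mathbb E_y\phi^p\|_{(V^t)^{-1}}^2\le\sigma^2 .$$
By (1), the distributions $y,\nu,\mu$ are $y[\lambda g]$ at $\lambda=0,\varepsilon,\eta$, and $|g|\le1$. For $0\le\lambda\le\lambda'$, Lemma A.1 yields
$$\sqrt{\mathrm{KL}(y[\lambda g]\,\|\,y[\lambda'g])/2}\le\tfrac12(\lambda'-\lambda)e^{\lambda'}\sigma .$$
With Pinsker's inequality, the pairs $(0,\eta)$, $(0,\varepsilon)$, and $(\varepsilon,\eta)$ give (4). A union bound over $h$ completes the proof. □

## C Uniform Bellman Confidence

**Lemma C.1 (Value cover).** *For each $h$, there is a deterministic set $\mathcal N_h$ of at most $e^{\mathfrak L_h}$ functions $\mathcal S\to[0,M_h]$ such that every $\hat W_h^t$ with $t\le T$ is uniformly within $1/(4T)$ of one of them.*

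*Proof of Lemma C.1.* Drop the index $h$. Consider the functions $W(s)=\min\{M,\max_p\mathcal Q(s,p)\}$, where
$$\mathcal Q(s,p)=\mathbb E_{p,\mu_\theta^p}\big[\langle\phi,\omega\rangle+\beta\|A\phi\|\big]_0^M+M\min\big\{1,L_\eta R_\Theta\|C\,\Gamma_\theta(s,p)^{1/2}\|\big\}.$$
Here $\|\omega\|\le\sqrt TM$, $\theta\in\Theta$, and $A,C$ are symmetric matrices of norm at most $\sqrt d$. The function $\hat W^t$ has this form, with $A=(\Lambda^t)^{-1/2}$ and $C=(V^t)^{-1/2}$. The bound on $\hat\omega^t$ holds because $\hat\omega^t$ minimizes a ridge objective with penalty $\|\omega\|^2$, whose value at zero is at most $TM^2$.

Move each of the four parameters by at most $q$. Since $\|\phi\|\le1$ and $\|\Gamma_\theta^{1/2}\|\le1$, moving $\omega,A,C$ changes $W$ by at most $(1+\beta+ML_\eta R_\Theta)q$.

Moving $\theta$ tilts $\mu_\theta^p$ by a function bounded by $\eta q$. The first term of $\mathcal Q$ is the mean of a nonnegative function, and $\|C\Gamma_\theta^{1/2}\|^2$ is the sum of the variances of the coordinates of $C\phi^p$. By Lemma A.1, the new value of $W$ is at least $e^{-2\eta q}W\ge W-2M\eta q$. The same holds with the old and new values exchanged.

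The total change is thus at most $2Kq=1/(4T)$. Take a $q$-net of each parameter range. The ranges lie in spaces of dimension $d$, $d$, $d(d+1)/2$, and $d(d+1)/2$. Since $q^2\le q$, the product of the nets has at most $e^{\mathfrak L_h}$ points. □

**Proposition C.2 (Bellman confidence).** *Let $Y_h^t:=u_h+P_h\hat W_{h+1}^t$. With probability at least $1-\delta/4$, for all $t\le T$ and $h$, and at every $(s,a,b)$,*
$$Y_h^t\le\hat U_h^t\le Y_h^t+2\beta_h\|\phi_h\|_{(\Lambda_h^t)^{-1}}. \tag{6}$$

*Proof of Proposition C.2.* Fix $h$, and write $m:=H-h$ and $\Lambda:=\Lambda_h^t$. For $W:\mathcal S\to[0,m]$, define
$$\zeta_i(W):=W(s_{h+1}^i)-(P_hW)(s_h^i,a_h^i,b_h^i),\qquad S_t(W):=\sum_{i<t}\phi_h^i\,\zeta_i(W).$$
We claim that, with probability at least $1-\delta/(4H)$,
$$\|S_t(\hat W_{h+1}^t)\|_{\Lambda^{-1}}\le\beta_h-B_\vartheta-mB_P\qquad\text{for all }t\le T. \tag{7}$$

Both sides vanish when $h=H$. For $h<H$ and $W\in\mathcal N_{h+1}$, take
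$$F_t(v):=\tfrac2m\langle v,S_t(W)\rangle-\tfrac12\sum_{i<t}\langle v,\phi_h^i\rangle^2 .$$
Hoeffding's lemma, applied given the past episodes and $(s_h^t,a_h^t,b_h^t)$, verifies the hypothesis of Lemma A.2. Use that lemma with $G=\Lambda$, $v=\frac2m\Lambda^{-1}S_t(W)$, and $\alpha=\delta e^{-\mathfrak L_{h+1}}/(4H)$. A union bound and the determinant bound of Lemma A.3 give, for all $t\le T$ and $W\in\mathcal N_{h+1}$,
$$\frac2{m^2}\|S_t(W)\|_{\Lambda^{-1}}^2\le\frac d2\log(1+T/d)+\mathfrak L_{h+1}+\log(4H/\delta).$$
Hence $\|S_t(W)\|_{\Lambda^{-1}}$ is at most the first term of $\beta_h$.

Replacing a nearest net point by $\hat W_{h+1}^t$ changes each $\zeta_i$ by some $e_i$ with $|e_i|\le1/(2T)$. By Cauchy–Schwarz, $\langle v,\sum_{i<t}\phi_h^ie_i\rangle\le\|v\|_\Lambda\|e\|$ for every $v$. The replacement therefore costs at most $\|e\|\le T^{-1/2}$, which proves (7).

Finally, $Y_h^t=\langle\phi_h,\omega\rangle$ for $\omega:=\vartheta_h+\sum_{s'}\mathbf m_h(s')\hat W_{h+1}^t(s')$, and $\|\omega\|\le B_\vartheta+mB_P$. The definition of $\hat\omega_h^t$ gives
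$$\hat\omega_h^t-\omega=\Lambda^{-1}\big(S_t(\hat W_{h+1}^t)-\omega\big).$$
By (7) and $\Lambda\succeq I$, we obtain $|\langle\phi_h,\hat\omega_h^t\rangle-Y_h^t|\le\beta_h\|\phi_h\|_{\Lambda^{-1}}$. Adding the bonus and truncating gives (6), since $Y_h^t\in[0,M_h]$. A union bound over $h$ completes the proof. □

## D Optimism, Regret, and Preservation

*Proof of Theorem 4.1.* Write $z_h^t:=\|\phi_h^t\|_{(\Lambda_h^t)^{-1}}$ and $w_h^t:=\rho_h^t(s_h^t,p_h^t)$ for the visited widths. Apply Lemma A.3 to the $2H$ sequences $(\Lambda_h^t)_t$ and $(V_h^t)_t$, and intersect with the events of Propositions B.1 and C.2. With probability at least $1-\delta$, we then have (4), (6), and, for every $h$,
$$\sum_t\mathbb E^tz_h^t\le\sqrt{TD},\qquad\sum_t\mathbb E^tw_h^t\le\sqrt{TD},\qquad\sum_t\mathbb E^t(w_h^t)^2\le D. \tag{8}$$
Inequalities (4) and (6) hold at every state and concern functions fixed before episode $t$. We may therefore integrate them under any trajectory law.

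**Follower protection.** Sum the last bound in (4) and its square, using (8). This gives the bounds on CPV and CG in (3). Since $0\le r_h^t\le1$, we also have $\mathrm{RG}(T)\le\mathrm{CPV}(T)$.

**Absolute regret.** For Markov policies $\pi,\xi$ and bounded functions $f_h$ with $f_{H+1}=0$, telescoping gives
$$\mathbb Ef_1(s_1)-J(\pi,\xi)=\sum_{h=1}^H\mathbb E^{\pi,\xi}\big[f_h(s_h)-(u_h+P_hf_{h+1})(s_h,a_h,b_h)\big], \tag{9}$$
where $\mathbb E^{\pi,\xi}$ is expectation over their trajectory. Fix $t$. We apply (9) three times, with $y,\nu,\mu,\sigma$ as in Proposition B.1.

First, for every $(h,s,p)$, (6) and (4) give
$$\mathcal Q_h^t(s,p)\ge\mathbb E_{p,y}Y_h^t+M_h\mathrm{TV}(y,\mu)\ge\mathbb E_{p,\mu}Y_h^t .$$
The right side is at most $M_h$, so it is also a lower bound on $\hat W_h^t(s)$. For any commitment $\pi$, every summand of (9) with $f=\hat W^t$ and $\xi=\mu^\pi$ is therefore nonnegative. Taking the supremum over $\pi$ gives $J^*\le\mathbb E^t\hat W_1^t(s_1^t)$.

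Second, at the mixture $p$ chosen by PROM, (4) and (6) give
$$\hat W_h^t(s)\le\mathbb E_{p,y}\hat U_h^t+M_hL_\eta\sigma\le\mathbb E_{p,\nu}\big[Y_h^t+2\beta_h\|\phi_h\|_{(\Lambda_h^t)^{-1}}\big]+M_h(L_\eta+L_\varepsilon)\sigma .$$
Combining the first step with (9) for $f=\hat W^t$ and the policies $(\pi^t,\nu^t)$ yields
$$J^*-J(\pi^t,\nu^t)\le E_t:=\sum_h\mathbb E^t\big[2\beta_hz_h^t+(L_\eta+L_\varepsilon)R_\Theta M_hw_h^t\big].$$

Third, let $f_h\in[0,M_h]$ be the leader's value function under $(\pi^t,\mu^{\pi^t})$. At the same mixture $p$, (4) gives
$$f_h(s)=\mathbb E_{p,\mu}[u_h+P_hf_{h+1}]\ge\mathbb E_{p,\nu}[u_h+P_hf_{h+1}]-\kappa L_\eta M_h\sigma .$$
Since $\mathbb E^tf_1(s_1^t)=J(\pi^t,\mu^{\pi^t})\le J^*$ and $\kappa\le1$, (9) for $(\pi^t,\nu^t)$ yields $J^*-J(\pi^t,\nu^t)\ge-E_t$.

Hence $|J^*-J(\pi^t,\nu^t)|\le E_t$. Summing over $t$ with (8) proves (2).

**Rates.** Both $R_\Theta^2$ and $D$ are $O(d\log(eTH/\delta))$, so (3) gives the stated follower-side rates. Let $\iota:=\log(eTHd/\delta)$ and $\bar\beta:=\max_h\beta_h$. The definitions in Section 3.3 give $\log(1/q_h)=O(\iota+\log(1+\bar\beta))$, and hence
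$$\mathfrak L_h=O\big(d^2[\iota+\log(1+\bar\beta)]\big),\qquad \bar\beta^2=O\big(H^2d^2[\iota+\log(1+\bar\beta)]\big).$$
Using $\log(1+\bar\beta)\le\bar\beta$ in the last estimate gives $\bar\beta=O(H^2d^2\iota)$, so $\log(1+\bar\beta)=O(\iota)$. Substituting this back gives $\bar\beta=O(Hd\sqrt\iota)$. The right side of (2) is therefore $O(H^2d^{3/2}\sqrt T\,\iota)$. □
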